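\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nenv}{n^{\mathrm{e}}}
\newcommand{\nsub}{n^{\mathrm{s}}}
\newcommand{\Nlog}{N^{\mathrm{log}}}
\newcommand{\PReg}{\overline{\mathit{Reg}}}
\newcommand{\thetaUR}{\widehat{\theta}_{\mathrm{UR}}}

\begin{document}

\begin{center}
{\Large\bf One Experiment to Compare All Low-Regret Bandit Algorithms}\\[1em]
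Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Artificial Replay (Meng, Chen and Gao, 2026) produces exact runs of two given low-regret bandit algorithms from $T+o(T)$ users. We show that, for rewards in a finite set, $T+o(T)$ users are enough for all such algorithms at once. Our design, \emph{Universal Replay} (UR), is given a regret guarantee but no algorithm. From its log, any algorithm that meets the guarantee can later be replayed offline as a black box, and the replay has exactly the law of a live run in every environment. Any pair can be replayed with exactly the joint law of Artificial Replay. We also determine the price of universality, with lower bounds that hold for all adaptive designs. For Bernoulli rewards and a logarithmic regret guarantee, the least possible number of users is $T+\Theta(T^{1/3}\log^{2/3}T)$, and the least possible regret of the experiment is $\Theta(\log^2T)$. We find the whole trade-off between these two costs, up to constant factors, for every finite reward set. The $T+o(T)$ result extends to episodic reinforcement learning with finitely many states and no simulator.
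\end{abstract}

\section{Introduction}

A platform that recommends new products seldom has just two learning algorithms to choose from. Every family of algorithms has tuning parameters, and new candidates are proposed long after data were collected. Testing a candidate is expensive, since a run on $T$ users gives a single observation of its total reward.

\citet{meng2026} showed that a second candidate comes almost for free. Their \emph{Artificial Replay} (AR) design runs one policy and then feeds its rewards, arm by arm and in the recorded order, to the other. It returns to real users whenever the record runs out. Both trajectories keep their correct laws. If the best arm is unique and both policies have sublinear regret, the expected number of users is $T+o(T)$. \citet{wen2026} obtained the same cost for any fixed number $J$ of contextual policies. In both designs every candidate needs access to the live system, and the bound on the number of extra users grows with each candidate added.

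We ask how far this saving can go.
\begin{quote}
\emph{Can one experiment with $T+o(T)$ users, finished before any candidate is named, deliver an exactly distributed run of every low-regret algorithm?}
\end{quote}
There is a good reason to expect that it cannot. A regret guarantee only bounds a mean. A policy with logarithmic regret may, with probability of order $(\log T)/T$, spend most of the horizon on an inferior arm. These rare runs cannot be dropped, because they can carry a constant share of the regret that we wish to compare. Moreover, different policies fail on different reward sequences. A log that serves all of them in the recorded order needs order $T$ rewards from every arm.

The answer is nevertheless yes. Our design, \emph{Universal Replay} (UR), tosses coins to decide how much data to collect from the inferior arms, and occasionally collects a great deal. The replay then moves the rare failures of \emph{every} policy onto those same occasions. It does so without knowing the environment and without changing the law of any trajectory.

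The paper makes three contributions.
\begin{itemize}
\item \emph{A universal design.} The log of UR can be converted into an exact run of any policy that meets a prescribed regret guarantee, and into an exact AR experiment for any two such policies (Theorem~\ref{thm:universal}). A conversion takes $O(\log T)$ simulated runs in expectation. The experiment uses $T+o(T)$ users (Theorem~\ref{thm:cost}), and it retains the unbiasedness and variance reduction of AR (Theorem~\ref{thm:variance}).

\item \emph{The price of universality.} Suppose that rewards take $D+1$ values and that the guarantee allows regret of order $r$. On a fixed instance, the least expected number of users is
\[
T+\Theta\big(r^{2/(D+2)}\,T^{D/(D+2)}\big).
\]
With a larger budget of $T+B\le 2T$ users, the least regret of the experiment is
\[
\Theta\big(r\,(T/B)^{D/2}+r\log(T/r)\big).
\]
UR attains both rates and no design does better (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rates}). We also show that some restriction on the reward set is necessary.

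\item \emph{A general replay principle.} These results rest on a distributional identity between the depth of the log and a suitably randomized depth of a policy's run (Theorem~\ref{thm:replay}). The identity is not specific to bandits. It gives a universal design with $T+o(T)$ episodes for finite Markov decision processes (Theorem~\ref{thm:rl}). For finite state spaces, this answers the question on reinforcement learning with which \citet{meng2026} close.
\end{itemize}

\subsection{Literature Review}

The closest work is on \emph{coupled experiments for learning algorithms}. \citet{banerjee2022} introduced artificial replay for warm starts, and \citet{meng2026} turned it into an experimental design. We use the estimand and the shared-reward-stack model of the latter. \citet{wen2026} couples $J$ policies along a tree in each round and proves optimality within a class of edge-local designs. These two designs allow general reward distributions, and Wen's allows general contexts, so our results do not contain theirs. Our design removes the dependence on the number and identity of the candidates, and our lower bounds put no restriction on the form of the design.

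A second line of work concerns \emph{offline evaluation of learning algorithms}. The replay method of \citet{li2011} is exact for every policy, but it uses a uniformly randomized log of about $KT$ users for $K$ arms, and this log has linear regret. The queue-based evaluators of \citet{mandel2015,mandel2016} stop when a queue is empty, so they need not reach the horizon. \citet{praharaj2026} fit a simulator to a sufficiently exploratory log and obtain confidence intervals that are valid as the log grows. We are not aware of an earlier logging design with sublinear regret that supports exact replay of a whole class of policies defined by a regret bound.

In the language of \emph{comparison of experiments} \citep{blackwell1953}, a universal design is at least as informative as every policy in the class. See \citet{greenshtein1996} for a sequential version of that theory. Work on the trade-off between regret and inference, such as \citet{simchilevi2023}, fixes the inferential target. A universal design matches every policy in the class on all targets. Heavy regret tails, which are the main obstacle for us, are shown by \citet{fan2024} to be inherent in asymptotically optimal algorithms.

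Several of our tools are borrowed. A geometrically distributed depth is the device behind the unbiased estimators of \citet{mcleish2011} and \citet{rhee2015}. Those estimators use signed weights, whereas we need a probability distribution. In this respect our argument is closer to the Bernoulli factories of \citet{nacu2005} and \citet{latuszynski2011}, from which we take the idea of conditioning backwards along nested samples. Our implementation uses the factory of \citet{huber2016}. The pilot is successive elimination \citep{evendar2006}. Lemma~\ref{lem:urn} is a multinomial version of the density-ratio bounds studied by \citet{dumbgen2021}.

Section~\ref{sec:problem} defines universal designs and Section~\ref{sec:design} describes UR. Section~\ref{sec:foundations} develops the tools. Section~\ref{sec:properties} states the results for bandits, Section~\ref{sec:rl} treats reinforcement learning, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

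\section{Problem Formulation}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$, $\log^+x=\max\{\log x,0\}$, $\sd$ for standard deviation, and $\|\cdot\|$ for the maximum norm. Logarithms are natural.

\subsection{Preliminary: Bandits with a Regret Guarantee}

There are $K\ge2$ arms and a horizon $T\ge2$. Rewards lie in a known set $\cX\subset[0,1]$ with $D+1\ge2$ elements. Clicks and purchases correspond to $D=1$. An \emph{instance} $P=(P_a)_{a\in[K]}$ is any tuple of distributions on $\cX$. Arm $a$ has mean $\mu_a$ and gap $\Delta_a=\mu^*-\mu_a$, where $\mu^*=\max_b\mu_b$.

A policy $\pi$ chooses each arm from its own history and a private random seed. Let $\cH^\pi$ be its action-reward trajectory over $T$ periods, $N_a^\pi$ its number of pulls of arm $a$, $Y^\pi$ its total reward, and $\PReg(\pi)=\sum_a\Delta_aN_a^\pi$ its pseudo-regret. The treatment effect between two policies is $\theta=\E[Y^{\pi_1}]-\E[Y^{\pi_0}]$.

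We realize runs in the reward-stack model \citep[Section~4.6]{lattimore2020}. Arm $a$ has a stack of independent draws from $P_a$, and the $i$th pull of that arm returns the $i$th entry. By Theorem~1 of \citet{meng2026}, the two trajectories of an AR experiment have the joint law obtained by running both policies on the same stacks with independent seeds.

A \emph{guarantee} is a nonincreasing function $g:(0,1]\to(0,\infty)$, which may depend on $K$ and $T$. It defines the class
\[
\Pi(g)=\big\{\pi:\ \E_P[N_a^\pi]\le g(\Delta_a)\text{ for every instance $P$ and every $a$ with }\Delta_a>0\big\}.
\]
For $g(\Delta)=c\log T/\Delta^2$ with a large enough constant $c$, this class contains UCB1 \citep{auer2002} and, for Bernoulli rewards, Thompson sampling \citep{agrawal2017}. For $g(\Delta)=r/\Delta$, it contains every policy whose worst-case regret is at most $r$.

\subsection{Universal Designs}

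A \emph{design} pulls arms sequentially, possibly adaptively and at random, and stops almost surely in every instance. Its \emph{log} is the resulting sequence of arms and rewards. Given the log, the law of the design's private randomness does not depend on $P$, so it is immaterial whether that randomness is recorded too.

\begin{definition}
A design is \emph{universal} for a class $\Pi$ if, for every $\pi\in\Pi$, there is a Markov kernel from logs to trajectories that does not depend on the instance and whose output has the law of $\cH^\pi$ in every instance. The output is called a \emph{replay} of $\pi$.
\end{definition}

Let $\Nlog_a$ be the number of pulls of arm $a$ in the log. We measure a design by
\[
\nenv=\sum_{a}\E[\Nlog_a]\qquad\text{and}\qquad \nsub=\sum_{a:\Delta_a>0}\E[\Nlog_a].
\]
We call $\nenv-T$ the \emph{overhead}. On a fixed instance, $\nsub$ has the same order as the regret $\sum_a\Delta_a\E[\Nlog_a]$ of the experiment. The baseline is to pull every arm $T$ times. This is universal for all policies, at the cost of $KT$ users and linear regret.

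\section{A New Design Using Universal Replay}\label{sec:design}

UR takes as inputs a guarantee $g$ and a parameter $\varepsilon\in(0,1]$ that trades overhead against regret. Put
\[
\lambda=2\log(4KT),\qquad G(d)=\max\{g(d),\lambda/d^2\},\qquad G(0)=\infty.
\]

\paragraph{The pilot.} All arms start active. In round $t=1,\dots,T$, as long as two or more arms are active, pull each active arm once. Let $c_t=\sqrt{\lambda/(2t)}$. Deactivate each arm whose empirical mean is at least $6c_t$ below the largest active one, and set $d_a=2c_t$ for that arm. Arms that are never deactivated get $d_a=0$. The pilot rewards are not used again.

\paragraph{The pools.} Let $m$ be the least nonnegative integer with $2^mKG(1)\ge T$. For each \emph{level} $k=0,\dots,m$, define
\begin{equation}\label{eq:schedule}
\begin{gathered}
\varepsilon_k=\min\{1,2^{k/(2D)}\varepsilon\},\qquad
b_{a,k}=64\cdot34^D\,K\,2^k\varepsilon_k^{-D/2}G(d_a),\\
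n_{a,k}=\big\lceil\min\{b_{a,k},(1+\varepsilon_k)T\}\big\rceil,\qquad
U_k=\{a:b_{a,k}<(1+\varepsilon_k)T\}.
\end{gathered}
\end{equation}
The arms in $U_k$ are \emph{short}. The \emph{pool} $Z_k$ consists of the first $n_{a,k}$ post-pilot rewards of each arm $a$, with their order forgotten. A pool $z$ defines an empirical instance $P^z$. We call a level-$k$ pool \emph{regular} if every $a\in U_k$ has gap at least $d_a$ in $P^z$. Since $U_m=\emptyset$, every level-$m$ pool is regular.

Let $\Gamma$ be an independent random level with $\Prob(\Gamma\ge k)=2^{-k}$ for $0\le k\le m$. Write $q_k=\Prob(\Gamma=k)$ and $\bar q_k=\Prob(\Gamma\le k)$. The experiment stops at level
\begin{equation}\label{eq:L}
L=\min\{k:\ Z_k\text{ is regular and }\Gamma\le k\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Universal Replay: the experiment}\label{alg:log}
\begin{algorithmic}[1]
\Require horizon $T$, guarantee $g$, parameter $\varepsilon$
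\State Run the pilot, compute \eqref{eq:schedule}, and draw $\Gamma$
\For{$k=\Gamma,\dots,m$}
\State Pull each arm $a$ until it has $n_{a,k}$ post-pilot rewards
\If{$Z_k$ is regular} \Return $(L,Z_L)=(k,Z_k)$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The replay.} A run of $\pi$ \emph{fits level $k$} if
\begin{equation}\label{eq:fit}
\sum_{a\in U_k}N_a^\pi/n_{a,k}\le1/2.
\end{equation}
Call this event $F_k$. When two policies are replayed jointly on the same stacks, $F_k$ is the event that both fit. To \emph{shuffle} a pool is to arrange the rewards of each arm in an independent, uniformly random order. Let $u_k(z)$ be the probability that a run on a shuffle of $z$ does not fit level $k$.

It is tempting to shuffle the log until the run fits, but this would suppress the rare bad runs. We correct for this by making deep logs favor the runs that shallow logs cannot supply. If $k<m$ and $Z_k$ is regular, let $\zeta_k$ be a Bernoulli variable with mean $\beta_k(Z_k)$, drawn with fresh randomness, where
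\begin{equation}\label{eq:beta}
\beta_k(z)=\frac{\bar q_k}{q_{k+1}}\cdot\frac{u_k(z)}{1-u_k(z)}.
\end{equation}
Otherwise let $\zeta_k=0$. We define the \emph{depth of a run} as
\begin{equation}\label{eq:Lstar}
L^*=\min\{k:\ Z_k\text{ is regular, $F_k$ occurs, and }\Gamma\le k+\zeta_k\}.
\end{equation}
The replay shuffles until the depth of the run equals the depth of the log.

\begin{algorithm}[ht]
\caption{Universal Replay: the offline replay}\label{alg:replay}
\begin{algorithmic}[1]
\Require the output $(k,z)$ of Algorithm~\ref{alg:log}; one policy or a pair of policies
\Repeat
\State Shuffle $z$ into stacks, and read off the pools $Z_0,\dots,Z_k$ of these stacks
\State Run the policy or pair on these stacks, aborting if $F_k$ fails
\State Draw a fresh copy of $\Gamma$, and any coins $\zeta_j$ needed to decide whether $L^*=k$
\Until{$L^*=k$}
\State \Return the trajectory or trajectories of the last run
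\end{algorithmic}
\end{algorithm}

The numbers $u_k(z)$ never have to be computed. The coins $\zeta_k$ can be generated exactly from further black-box runs, as shown in Appendix~\ref{app:replay}.

\section{Theoretical Foundations for the Analysis}\label{sec:foundations}

We state the tools for a general finite family of independent stacks, where the entries of stack $a$ are i.i.d.\ with law $P_a$ on a finite set with at least two elements.

\paragraph{Matching the two depths.} A \emph{procedure} uses a private seed to read entries from the tops of the stacks, and outputs a record $\cH$ with finitely many possible values. A \emph{schedule} consists of sizes $n_{a,0}\le\dots\le n_{a,m}$, positive probabilities $q_0,\dots,q_m$ that sum to one, and a set of regular pools at each level. All level-$m$ pools must be regular. Suppose that we are also given events $F_k$ with the following properties, where $u_k(z)$ is again the probability of $F_k^c$ on a shuffle of $z$.
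\begin{itemize}
\item[(F1)] $F_0\subseteq\dots\subseteq F_m$, and $F_m$ always occurs. One run, possibly aborted, that reads at most $n_{a,k}$ entries of each stack $a$ decides whether $F_k$ occurs and, if it does, yields $\cH$.
\item[(F2)] $u_k(z)\le q_{k+1}/4$ for every $k<m$ and every regular level-$k$ pool $z$.
\end{itemize}
Then $\beta_k\le1/3$, so \eqref{eq:L}, \eqref{eq:Lstar} and Algorithm~\ref{alg:replay} are well defined.

\begin{theorem}\label{thm:replay}
Under (F1) and (F2), for every $P$,
\begin{equation}\label{eq:identity}
(L^*,Z_{L^*})\stackrel{\mathrm d}{=}(L,Z_L).
\end{equation}
Algorithm~\ref{alg:replay}, applied to $(L,Z_L)$, returns a record with exactly the law of $\cH$. It runs the procedure at most $154(m+1)$ times in expectation.
\end{theorem}

The right side of \eqref{eq:identity} does not involve the procedure. This is why one log can serve any number of policies.

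\paragraph{From a guarantee to (F2).} Condition (F2) concerns sampling without replacement from a fixed pool. A regret guarantee concerns independent sampling, but it holds in every instance, including the empirical instance $P^z$. The next lemma connects the two.

\begin{lemma}\label{lem:urn}
An urn holds $n$ symbols of at most $D+1$ kinds, with empirical distribution $\hat p$. For $0\le j<n$, the probability of drawing $x_1,\dots,x_j$ in this order without replacement is at most
\[
\min\big\{(1-j/n)^{-D},\ 3^D(1-j/n)^{-D/2}\big\}\prod_{i=1}^j\hat p(x_i).
\]
\end{lemma}

\paragraph{What every exact replay must do.} A countably valued random element $W$ is a \emph{transcript} if, for all $P$,
\[
\Prob_P(W=w)=c(w)P^{\nu(w)},\qquad\text{where}\quad P^{\nu}=\prod_{a,x}P_a(x)^{\nu_{a,x}}.
\]
Here $c$ does not depend on $P$, and $\nu_{a,x}(w)$ counts the outcomes $x$ of stack $a$ that appear in $w$. Logs and trajectories are transcripts. So is $(L,Z_L)$, because $\Prob(L=k\mid Z_k)$ does not depend on $P$.

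\begin{lemma}\label{lem:conserve}
Let $W$ and $\cH$ be transcripts, where $\cH$ is generated from $W$ by a kernel that does not depend on $P$. Put $\bar\nu=\nu(W)-\nu(\cH)$.
\begin{itemize}
\item[(i)] Almost surely, $\bar\nu_{a,x}\ge0$ for all $a$ and $x$.
\item[(ii)] Suppose that $W$ and $\cH$ take finitely many values. If each function $\xi_a$ has mean zero under $P_a$, then
\[
\E_P\Big[\Big(\sum_{a,x}\bar\nu_{a,x}\xi_a(x)\Big)^2\Big]=\sum_{a,x}\Var_{P_a}(\xi_a)\,\E_P[\bar\nu_{a,x}].
\]
\end{itemize}
\end{lemma}

Part (i) says that an exact replay can never invent a reward, and it underlies our lower bounds. Part (ii) bounds the noise in the rewards that a replay leaves unused, and it yields variance reduction.

\section{Statistical Properties of the UR Design}\label{sec:properties}

\subsection*{Universality}

\begin{theorem}[Universality]\label{thm:universal}
For all $K$, $T$, $g$ and $\varepsilon$, Algorithm~\ref{alg:log} is universal for $\Pi(g)$, with replays given by Algorithm~\ref{alg:replay}. For any $\pi_0,\pi_1\in\Pi(g)$, the joint replay has exactly the law of the two trajectories of an AR experiment, in every instance. Each replay takes $O(\log T)$ simulated runs in expectation.
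\end{theorem}

Exactness does not require a unique optimal arm or an accurate pilot. It implies that any estimator, test or decision rule built for the data of some $\pi\in\Pi(g)$ can be applied to the UR log with an unchanged sampling distribution.

\subsection*{Sample Efficiency}

\begin{theorem}[Sample Efficiency]\label{thm:cost}
Let $\Psi=\varepsilon^{-D/2}+\log^+\frac{T}{KG(1)}$. There is a constant $C$, depending only on $D$, such that in every instance each suboptimal arm satisfies
\[
\E[\Nlog_a]\le CK\Psi\,G(\Delta_a/6).
\]
If the optimal arm $a^*$ is unique, then
\[
\nenv\le(1+4\varepsilon)T+CK\Psi\sum_{a\ne a^*}G(\Delta_a/6).
\]
\end{theorem}

\begin{remark}
Let $\log T\le r=o(T)$, and take $g(\Delta)=r/\Delta$ and $\varepsilon=(r/T)^{2/(D+2)}$. On any fixed instance with a unique optimal arm, the theorem gives $\nenv=T+o(T)$. Thus the whole class of policies with worst-case regret at most $r$ costs, to first order, as much as one policy.
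\end{remark}

\subsection*{Unbiasedness and Variance Reduction}

Let $\thetaUR$ be the difference between the total rewards in the replays of $\pi_1$ and $\pi_0$. If the pair is replayed jointly, $\thetaUR$ has the law of the AR estimator. With many candidates it is simpler to replay each one separately from the same log, and this also reduces variance.

\begin{theorem}[Variance Reduction]\label{thm:variance}
Let $\pi_0,\pi_1\in\Pi(g)$ be replayed from the same UR log, jointly or separately. Then $\E[\thetaUR]=\theta$ and
\[
\sd(\thetaUR)\le\sd\big(\PReg(\pi_0)\big)+\sd\big(\PReg(\pi_1)\big)+\sqrt{\nenv-T}.
\]
\end{theorem}

Suppose that the overhead is $o(T)$ and that, as in Theorem~5 of \citet{meng2026}, the suboptimal pull counts have mean and variance $o(T)$. Then $\Var(\thetaUR)=o(T)$. By that theorem, two independent runs give variance $(2\sigma_{a^*}^2+o(1))T$, where $\sigma_{a^*}^2$ is the reward variance of the optimal arm.

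\subsection*{Optimality}

Theorem~\ref{thm:cost} inflates the guarantee by a factor $K$ and by the two terms of $\Psi$. All three are needed, even to cover small perturbations of a single policy. For a policy $\pi^\circ$ and $1\le\gamma\le T$, let
\[
\cN(\pi^\circ,\gamma)=\big\{\pi:\ \E_P[N_a^\pi]\le\E_P[N_a^{\pi^\circ}]+\gamma\ \text{ for all $P$ and $a$}\big\}.
\]
If $\pi^\circ\in\Pi(g/2)$, then $\cN(\pi^\circ,g(1)/2)\subseteq\Pi(g)$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider any design that is universal for $\cN(\pi^\circ,\gamma)$, and any instance with a unique optimal arm $a^*$.
\begin{itemize}
\item[(i)] $\displaystyle \nsub\ge\frac{(K-1)^2}{2e\lceil\log K\rceil}\,\gamma\log\frac{T}{2K\gamma}$.
\item[(ii)] If $p_0=\min_xP_{a^*}(x)>0$, there is $c>0$, depending only on $D$ and $p_0$, such that
\[
\nsub\ge c\,\gamma\Big(\frac{T}{\nenv-T+\nsub}\Big)^{D/2}.
\]
\item[(iii)] If $P_{a^*}$ is uniform on at least $16T^2$ points and $T$ exceeds an absolute constant, then $\nenv-T+\nsub\ge T/5$.
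\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch of (ii)]
The full proof is in Appendix~\ref{app:lower}. Let $v$ be of order $\nenv-T+\nsub$. A replay uses all but about $v$ of the logged rewards of $a^*$. A change of measure shows that the log then determines the replay's reward histogram up to an error of order $\sqrt v$. Consider a policy that makes a long excursion to an inferior arm whenever this histogram falls in a given box of side $O(\sqrt v)$. Logs near the center of the box cannot avoid the excursion. The box has probability $O((v/T)^{D/2})$ in every instance, so the policy can afford an excursion of length of order $\gamma(T/v)^{D/2}$. The box can be placed after the design is fixed, so typical logs must contain that many inferior pulls.
\end{proof}

For $\varepsilon=1$, gaps bounded away from zero, $G(\Delta_a/6)=O(\gamma)$ and $T\ge4K\gamma$, part (i) matches the dependence on $K$ in Theorem~\ref{thm:cost} up to a factor $\log K$. Part (iii) shows that the cost bound cannot hold uniformly over all reward distributions on $[0,1]$. On a fixed instance, the upper and lower bounds match up to constants.

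\begin{corollary}[The Price of Universality]\label{cor:rates}
Fix $K$, $\cX$, and an instance whose optimal arm is unique and has full support. Let $g=rf$, where $f$ is a fixed guarantee and $r=r_T$ satisfies $\log T=O(r)$ and $r=o(T)$. Assume that $\Pi(g/2)\ne\emptyset$, and put $B^*=r^{2/(D+2)}T^{D/(D+2)}$. Among all designs that are universal for $\Pi(g)$, as $T\to\infty$:
\begin{itemize}
\item[(i)] the least overhead is $\Theta(B^*)$;
\item[(ii)] the least regret is $\Theta(r\log(T/r))$;
\item[(iii)] for a large enough constant $C$ and any $CB^*\le B\le T$, the least regret subject to overhead at most $B$ is $\Theta\big(r(T/B)^{D/2}+r\log(T/r)\big)$.
\end{itemize}
The constants depend on $f$ and the instance. UR attains each rate with a choice of $\varepsilon$ that does not depend on the instance.
\end{corollary}

For Bernoulli rewards and $g(\Delta)=c\log T/\Delta^2$ with $c\ge26$, the class $\Pi(g/2)$ contains UCB1 for $T\ge3$. The least overhead is then $\Theta(T^{1/3}\log^{2/3}T)$. The least regret is $\Theta(\log^2T)$, and attaining it takes an overhead of order $T/\log^2T$.

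\begin{remark}
A policy may be designed after the experiment, but exactness refers to a policy chosen independently of the log. As with AR, independent repetitions of the experiment give independent replicates. The same repetitions now serve every comparison.
\end{remark}

\section{Extension to Reinforcement Learning}\label{sec:rl}

Consider episodic Markov decision processes (MDPs) with $H$ steps. The finite state space is split into $H$ layers, the first layer is a single state $s_1$, and each state has a finite action set. Each state-action pair has an unknown joint law for a reward in $\cX$ and a state in the next layer. Contextual bandits with finitely many contexts are a special case with $H=2$. An MDP is \emph{reachable} if uniformly random actions visit every state with positive probability.

A learning algorithm now runs for $T$ episodes. A design can only play complete episodes from $s_1$, so it cannot sample a chosen state at will. Let $a$ range over state-action pairs, and put $\Delta_a=V^*(s)-Q^*(a)$, where $s$ is the state of $a$. Define $\PReg(\pi)=\sum_a\Delta_aN_a^\pi$ as before.

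\begin{theorem}\label{thm:rl}
Fix the state, action and reward sets, and let $r=r_T=o(T)$. Let $\Pi_r$ be the class of algorithms whose expected regret is at most $r$ in every MDP on these sets. There is a sequence of designs with the following properties.
\begin{itemize}
\item[(i)] In every reachable MDP, the design stops almost surely, and Algorithm~\ref{alg:replay} returns an exact run of any $\pi\in\Pi_r$.
\item[(ii)] Fix a reachable MDP with a unique optimal action in every state. The expected number of episodes is $T+o(T)$. Uniformly over $\pi_0,\pi_1\in\Pi_r$, the estimator $\thetaUR$ is unbiased and satisfies
\[
\sd(\thetaUR)\le\sd\big(\PReg(\pi_0)\big)+\sd\big(\PReg(\pi_1)\big)+o(\sqrt T).
\]
\end{itemize}
\end{theorem}

\section{Conclusion and Future Directions}\label{sec:conclusion}

A regret guarantee is enough to plan an experiment for an algorithm that has not yet been written. For finite reward sets, one experiment with $T+o(T)$ users reproduces every algorithm that meets the guarantee, and its overhead and regret can be determined up to constant factors.

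Our results are theoretical. The constants in \eqref{eq:schedule} were chosen to keep the proofs short and would have to be reduced for practical horizons. A factor $\log K$ separates the bounds for many arms, and we have not determined the optimal overhead for MDPs. For rich reward or context spaces, Theorem~\ref{thm:lower}(iii) shows that a regret guarantee alone is not enough. It would be useful to know which further assumptions on the algorithms restore universality there.

\appendix

\section{Proofs of Statements in Section~\ref{sec:foundations}}

\subsection{Proof of Theorem~\ref{thm:replay}}\label{app:replay}

\paragraph{Step 1: the identity.} Work on a space that carries the i.i.d.\ stacks, the seed, $\Gamma$, and independent uniform variables that generate the coins $\zeta_j$. Let
\[
E_j=F_j\cap\{\Gamma\le j+\zeta_j\},\qquad \mathcal G_j=\sigma(Z_j,\dots,Z_m).
\]
The events $E_j$ increase with $j$, by (F1) and because $\zeta_j\le1$. Also $E_m$ always occurs, so $L^*\le m$.

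Given $\mathcal G_j$, the first $n_{a,j}$ entries of the stacks form a shuffle of $Z_j$, and $F_j$, $\Gamma$, $\zeta_j$ are independent. Hence, when $j<m$ and $Z_j$ is regular, \eqref{eq:beta} gives
\begin{equation}\label{eq:key}
\Prob(E_j\mid\mathcal G_j)=\big(1-u_j(Z_j)\big)\big(\bar q_j+q_{j+1}\beta_j(Z_j)\big)=\bar q_j=\Prob(\Gamma\le j\mid\mathcal G_j).
\end{equation}
For $j=m$, the two ends of \eqref{eq:key} both equal one.

Fix $k$. Let $k^-$ be the last level below $k$ whose pool is regular, with $k^-=-1$ if there is none. On the event that $Z_k$ is regular, monotonicity gives
\begin{align*}
\I\{L^*=k\}&=\I\{E_k\}-\sum_{0\le j<k}\I\{k^-=j\}\,\I\{E_j\},\\
\I\{L=k\}&=\I\{\Gamma\le k\}-\sum_{0\le j<k}\I\{k^-=j\}\,\I\{\Gamma\le j\}.
\end{align*}
Both $Z_k$ and $\{k^-=j\}$ are $\mathcal G_j$-measurable, and $Z_j$ is regular on $\{k^-=j\}$. By \eqref{eq:key} and the tower rule, corresponding terms in the two lines have the same conditional expectation given $Z_k$. If $Z_k$ is not regular, both indicators vanish. Therefore $\Prob(L^*=k\mid Z_k)=\Prob(L=k\mid Z_k)$, which proves \eqref{eq:identity}.

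\paragraph{Step 2: exactness.} By (F1), the event $\{L^*=k\}$, and the record on that event, depend on stack $a$ only through its first $n_{a,k}$ entries. Given $Z_k=z$, these entries are a shuffle of $z$, whatever $P$ is. Algorithm~\ref{alg:replay} is thus a rejection sampler for the law of $\cH$ given $(L^*,Z_{L^*})=(k,z)$. By \eqref{eq:identity}, averaging this law over the input $(L,Z_L)$ gives the law of $\cH$.

\paragraph{Step 3: the number of runs.} A trial succeeds with probability $\Prob(L=k\mid Z_k=z)$. Summing over the inputs of positive probability, the expected number of trials is
\[
\sum_{k,z}\frac{\Prob(L=k,Z_k=z)}{\Prob(L=k\mid Z_k=z)}\le\sum_{k=0}^m\sum_z\Prob(Z_k=z)=m+1.
\]
A trial only has to decide $E_k$ and $E_{k^-}$. It needs $\zeta_j$ only if $j\in\{k,k^-\}$ and $\Gamma=j+1$.

We use the following result of \citet{huber2016}. Given $C>1$, $\eta>0$ and flips of a coin of unknown bias $u$ with $Cu\le1-\eta$, one can generate a coin of bias $Cu$ with at most $9.5C/\eta$ flips in expectation.

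A run on a fresh shuffle of $Z_j$ gives a flip of bias $u=u_j(Z_j)$. Put $q=q_{j+1}$, so that $2u\le2u/q\le1/2$. Draw $i\ge1$ with probability $2^{-i}$. Multiply independent coins: one of bias $\bar q_j$, one of bias $2u/q$, and $i-1$ of bias $2u$. The product has mean
\[
\bar q_j\sum_{i\ge1}2^{-i}\frac{2u}{q}(2u)^{i-1}=\beta_j(Z_j),
\]
and it takes at most $38/q+38\le76/q$ runs in expectation. It is needed with probability at most $q$. A trial therefore takes at most $2+2\cdot76=154$ runs in expectation. Given the input, the trials are i.i.d., so Wald's identity completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:urn}}

Let symbol $x$ appear $s_x$ times in the urn and $y_x$ times in the sequence. We may assume that $y_x\le s_x$ for all $x$, and we discard the symbols with $s_x=0$. The ratio of the probability in question to $\prod_i\hat p(x_i)$ is
\[
\rho=\frac{\prod_x\prod_{i=0}^{y_x-1}(1-i/s_x)}{\prod_{t=0}^{j-1}(1-t/n)}.
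\]
Sort the $j$ numbers $i/s_x$ as $v_0\le\dots\le v_{j-1}$. At most $vn+D+1$ of them are at most $v$, so $v_t\ge(t-D)/n$. The numerator is therefore at most $\prod_{0\le t<j-D}(1-t/n)$. After cancellation, at most $D$ factors of the denominator remain, so $\rho\le(1-j/n)^{-D}$.

For the second bound, let $\Mult_n(y;p)$ be the multinomial probability of the count vector $y$, and let $\phi(\kappa,i)=e^{-\kappa}\kappa^i/i!$. Then
\[
\Mult_n(y;p)=\frac{\prod_x\phi(np_x,y_x)}{\phi(n,n)}.
\]
Stirling's bounds give $\phi(i,i)\ge1/(e\sqrt i)$ for $i\ge1$. They also give $\phi(\kappa,i)\le1/(2\sqrt\kappa)$. Indeed, $\sqrt\kappa\,\phi(\kappa,i)$ is largest at $\kappa=i+1/2$, where it equals $(2e)^{-1/2}$ if $i=0$ and is at most $\sqrt{3/(4\pi)}$ if $i\ge1$. Hence
\begin{equation}\label{eq:local}
\Mult_n(y;p)\le e\sqrt n\prod_x\frac1{2\sqrt{np_x}},\qquad
\Mult_n(s;\hat p)\ge2\sqrt n\prod_x\frac1{e\sqrt{n\hat p_x}}.
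\end{equation}
A shuffle is an i.i.d.\ sample from $\hat p$ conditioned on having counts $s$. So
\[
\rho=\frac{\Mult_{n-j}(s-y;\hat p)}{\Mult_n(s;\hat p)}\le(e/2)^{D+2}(1-j/n)^{-D/2}\le3^D(1-j/n)^{-D/2},
\]
which is the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:conserve}}

Let $\kappa$ be the kernel, and let $c$ and $c'$ be the coefficients of $W$ and $\cH$. For every $h$ and $P$,
\begin{equation}\label{eq:poly}
\sum_wc(w)\kappa(h\mid w)P^{\nu(w)}=c'(h)P^{\nu(h)}.
\end{equation}

(i) Suppose that $c(w)\kappa(h\mid w)>0$. All terms in \eqref{eq:poly} are nonnegative, so $P^{\nu(w)-\nu(h)}$ is bounded over instances of full support. Let $P_a(x)\to0$ while all other probabilities stay bounded away from zero. This forces $\nu_{a,x}(w)\ge\nu_{a,x}(h)$.

(ii) By (i) and continuity, $\sum_wc(w)\kappa(h\mid w)(P')^{\nu(w)-\nu(h)}=c'(h)$ for every instance $P'$. Take $P'_a(x)=P_a(x)e^{t\xi_a(x)-\psi_a(t)}$, where $\psi_a(t)=\log\E_{P_a}[e^{t\xi_a}]$. Multiply by $P^{\nu(h)}$ and sum over $h$ to obtain
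\[
\E_P\exp\Big(\sum_{a,x}\bar\nu_{a,x}\big(t\xi_a(x)-\psi_a(t)\big)\Big)=1.
\]
This is a finite sum. Differentiate twice at $t=0$, using $\psi_a'(0)=0$ and $\psi_a''(0)=\Var_{P_a}(\xi_a)$. \qed

\section{Proofs of Statements in Section~\ref{sec:properties}}

\subsection{Proof of Theorem~\ref{thm:universal}}

Condition on the pilot. The schedule is then fixed, and the post-pilot stacks are i.i.d. We verify (F1) and (F2) for one policy, or for two policies run on the same stacks with independent seeds.

\paragraph{Condition (F1).} From level $k$ to level $k+1$, the number $b_{a,k}$ grows by a factor of at least $2^{3/4}$, and $1+\varepsilon_k$ grows by a factor between $1$ and $2^{1/2}$. So $n_{a,k}$ is nondecreasing and $U_{k+1}\subseteq U_k$, which makes the events $F_k$ increasing. Since $b_{a,m}\ge2T$, we have $U_m=\emptyset$, and $F_m$ always occurs. To decide $F_k$, run the policy and abort as soon as it requests a pull that would violate \eqref{eq:fit}. This reads at most $n_{a,k}/2$ entries of a short arm, and at most $T\le n_{a,k}$ entries of any other arm.

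\paragraph{Condition (F2).} Fix $k<m$, a regular pool $z$, and one policy $\pi\in\Pi(g)$. The event $F_k^c$ is a disjoint union of aborted histories, each followed by a request that violates \eqref{eq:fit}. Suppose that such a history has read $j_a$ rewards of arm $a$, and put $x_a=j_a/n_{a,k}$. The policy's action probabilities along the history are the same on a shuffle of $z$ as in the instance $P^z$. We compare the reward probabilities by Lemma~\ref{lem:urn}, in three groups.
\begin{itemize}
\item The short arms have $\sum_{a\in U_k}x_a\le1/2$. They contribute a factor of at most $\prod_{a\in U_k}(1-x_a)^{-D}\le2^D$.
\item The other arms have $\sum_{a\notin U_k}x_a\le1/(1+\varepsilon_k)$. One of them with the largest $x_a$ has $1-x_a\ge\varepsilon_k/2$, and contributes at most $3^D(2/\varepsilon_k)^{D/2}$.
\item Each remaining arm has $x_a\le1/2$, and hence $(1-x_a)^{-1}\le4^{x_a}$. Together they contribute at most $4^D$.
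\end{itemize}
Since $24\sqrt2<34$, summing over aborted histories gives
\[
u_k(z)\le34^D\varepsilon_k^{-D/2}\,\Prob_{P^z}(F_k^c).
\]
In $P^z$, each short arm has gap at least $d_a>0$, so $\E_{P^z}[N_a^\pi]\le G(d_a)$. Markov's inequality and \eqref{eq:schedule} now give
\[
u_k(z)\le34^D\varepsilon_k^{-D/2}\cdot2\sum_{a\in U_k}\frac{G(d_a)}{b_{a,k}}\le2^{-k-5}.
\]
For a pair of policies, a union bound gives $u_k(z)\le2^{-k-4}\le q_{k+1}/4$.

Theorem~\ref{thm:replay} therefore applies for every outcome of the pilot, and $m=O(\log T)$. For a pair, the resulting law is that of the shared-reward-stack model, which is the AR law by Theorem~1 of \citet{meng2026}. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

\paragraph{Step 1: the pilot.} Give the pilot its own stacks. Call it \emph{accurate} if, for all $a$ and $t\le T$, the mean of the first $t$ entries of stack $a$ is within $c_t$ of $\mu_a$. By Hoeffding's inequality, accuracy fails with probability at most $2KTe^{-\lambda}$.

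Assume accuracy. An arm deactivated in round $t$ has $\Delta_a\ge4c_t$, so optimal arms stay active. An arm that survives round $t$ thus has $\Delta_a<8c_t$. No arm is deactivated in round one, because $6c_1>1$, and $c_{t-1}\le\sqrt2c_t$ for $t\ge2$. Each deactivated arm therefore satisfies
\begin{equation}\label{eq:gaps}
\Delta_a/6\le d_a\le\Delta_a/2,
\end{equation}
and the pilot pulls it $2\lambda/d_a^2\le2G(\Delta_a/6)$ times. A suboptimal arm that is never deactivated survives round $T$, so $T<32\lambda/\Delta_a^2\le G(\Delta_a/6)$. No arm is ever pulled more than $3T$ times in the whole experiment, so such an arm has $\Nlog_a\le3G(\Delta_a/6)$.

\paragraph{Step 2: irregular pools.} Condition on an accurate pilot and on $\Gamma=k$. Let $a^*$ be an optimal arm and let $a\in U_k$. Then $n_{a^*,k}\ge n_{a,k}\ge2\lambda/d_a^2$. By \eqref{eq:gaps}, the empirical gap of $a$ is below $d_a$ only if the pool overestimates $\mu_a$, or underestimates $\mu^*$, by more than $d_a/2$. Each of these events has probability at most $e^{-\lambda}$. So $L\ne\Gamma$ has conditional probability at most $2Ke^{-\lambda}$.

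The event that the pilot is inaccurate or $L\ne\Gamma$ thus has probability at most $4KTe^{-\lambda}=1/(4KT)$. There are at most $3KT$ pulls, so this event adds less than one to the expectations being bounded.

\paragraph{Step 3: summing over levels.} We have $q_k2^k\le1$ and $\varepsilon_k^{-D/2}\le1+2^{-k/4}\varepsilon^{-D/2}$. Given an accurate pilot, a deactivated arm therefore satisfies
\[
\sum_{k=0}^mq_kn_{a,k}\le1+64\cdot34^DK\,G(\Delta_a/6)\big(m+1+7\varepsilon^{-D/2}\big).
\]
Since $m+1=O(\Psi)$ and $G\ge1$, the first claim follows.

The pilot pulls $a^*$ only in rounds in which it also pulls another arm. After the pilot,
\[
\sum_{k=0}^mq_kn_{a^*,k}\le1+T+\varepsilon T\sum_{k\ge0}2^{-k/2}\le1+(1+4\varepsilon)T.
\]
When $a^*$ is unique, adding the bounds for all arms gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}

Unbiasedness follows from Theorem~\ref{thm:universal}. Center each reward by the mean of its arm. Let $M$ be the sum of all centered rewards in the log. By Lemma~\ref{lem:conserve}(i), the replay of $\pi_i$ uses a sub-multiset of the log. Let $M_i$ be the sum of the centered rewards that it leaves unused. Its total reward is $T\mu^*-\PReg(\pi_i)+M-M_i$, so
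\[
\thetaUR=\PReg(\pi_0)-\PReg(\pi_1)+M_0-M_1.
\]
The log takes finitely many values, and rewards have variance at most $1/4$. Lemma~\ref{lem:conserve}(ii) gives $\E[M_i^2]\le(\nenv-T)/4$. The triangle inequality for standard deviations completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Label the optimal arm as arm $1$. By Lemma~\ref{lem:conserve}(i), the log contains all the rewards of any replay. In particular, it has at least $T$ pulls.

\paragraph{Part (i).} Let $b=\lceil\log K\rceil\le K-1$ and $M=\lfloor(K-1)/b\rfloor\ge(K-1)/(2b)$. Let $S_x$ be the set of suboptimal arms that the log pulls at least $x$ times. Fix an integer $x$ with $M\gamma\le x\le T/b$, and fix $M$ disjoint blocks of $b$ suboptimal arms.

Consider the following policy. It selects each block with probability $\gamma/x$, and selects no block otherwise. It follows $\pi^\circ$, except that if a block was selected, it uses the last $bx$ periods to pull each arm of that block $x$ times. This policy lies in $\cN(\pi^\circ,\gamma)$, so
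\[
\Prob(S_x\text{ contains one of the blocks})\ge M\gamma/x.
\]
The law of $S_x$ does not depend on the blocks, so we may average over a uniformly random choice of blocks. A fixed set with $\sigma(K-1)$ elements contains one of them with probability at most $\min\{1,M\sigma^b\}\le M^{1/b}\sigma\le e\sigma$. Therefore $\E|S_x|\ge(K-1)M\gamma/(ex)$. Finally, $\nsub=\sum_{x\ge1}\E|S_x|$, and
\[
\sum_{M\gamma\le x\le T/b}\frac1x\ge\log\frac{T/b}{2M\gamma}\ge\log\frac T{2K\gamma}.
\]
This proves (i).

\paragraph{Part (ii).} All constants below depend only on $D$ and $p_0$, and we may assume that $\nenv<\infty$. The policy that pulls arm $2$ throughout with probability $\gamma/T$, and follows $\pi^\circ$ otherwise, lies in $\cN(\pi^\circ,\gamma)$. Hence $\nsub\ge\gamma\ge1$. Put
\[
\ell=\lceil8\nsub\rceil\le9\nsub,\qquad v=\lceil8(\nenv-T)\rceil+2\ell\le19(\nenv-T+\nsub),\qquad\tau=T-2\ell.
\]
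Let $c_0\le1/2$ be a small constant, to be chosen last. If $v>c_0T$, the claim follows from $\nsub\ge\gamma$. So assume that $v\le c_0T$. Then $T\ge1/c_0$ and $v\le T/2\le\tau$.

Let $A$ be the event that the log has fewer than $\ell$ suboptimal pulls and at most $\tau+v$ pulls in total. By Markov's inequality, $\Prob(A)\ge3/4$. On $A$ we have $0\le\Nlog_1-\tau\le v$.

Represent histograms on $\cX$ as vectors in $\mathbb R^D$ by dropping one symbol. Let $p$ represent $P_1$, let $S$ be the histogram of the logged rewards of arm $1$, and put
\[
\Xi=S-(\Nlog_1-\tau)p.
\]
Both $A$ and $\Xi$ depend on the log alone. If a trajectory pulls arm $1$ at least $\tau$ times in its first $T-\ell$ periods, let $\Upsilon$ be the histogram of the first $\tau$ rewards of that arm. Otherwise $\Upsilon$ is undefined. On $A$, it is defined for every replay. By the reward-stack model, every policy and every instance $P'$ satisfy
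\begin{equation}\label{eq:Ybound}
\Prob_{P'}(\Upsilon=y)\le\Mult_\tau(y;P'_1).
\end{equation}

\emph{Step 1: the log pins down the replay.} We claim that, for the replay of any policy in $\cN(\pi^\circ,\gamma)$, and for all $y$ and $x\ge0$,
\begin{equation}\label{eq:pin}
\Prob\big(A,\ \Upsilon=y,\ \|\Xi-y\|\ge x\big)\le2D\,\Mult_\tau(y;P_1)\,e^{-2x^2/v}.
\end{equation}
Fix a symbol $i$ and $t\in\mathbb R$, and let $\psi(t)=\log(1-p_i+p_ie^t)$. Let $P'$ agree with $P$ except that $P'_1(j)=P_1(j)e^{t\I\{j=i\}-\psi(t)}$. The likelihood ratio of the log is $\exp(tS_i-\Nlog_1\psi(t))$, and the replay kernel is the same in both instances. So \eqref{eq:Ybound} gives
\[
\E\big[e^{tS_i-\Nlog_1\psi(t)}\I\{\Upsilon=y\}\big]=\Prob_{P'}(\Upsilon=y)\le\Mult_\tau(y;P_1)\,e^{ty_i-\tau\psi(t)}.
\]
Hoeffding's lemma gives $\psi(t)\le tp_i+t^2/8$. Restricting to $A$, we obtain
\[
\E\big[e^{t(\Xi_i-y_i)}\I\{A,\Upsilon=y\}\big]\le\Mult_\tau(y;P_1)\,e^{vt^2/8}.
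\]
Taking $t=\pm4x/v$ and summing over the $D$ coordinates proves \eqref{eq:pin}.

\emph{Step 2: a box that holds many short logs.} Apply \eqref{eq:pin} to $\pi^\circ$ with $x=C_1\sqrt\tau$, and sum over $y$. Since $v\le\tau$, this gives $\Prob(A,\|\Xi-\Upsilon\|\ge C_1\sqrt\tau)\le2De^{-2C_1^2}$. By \eqref{eq:Ybound} and Hoeffding's inequality, $\Prob(A,\|\Upsilon-\tau p\|\ge C_1\sqrt\tau)$ obeys the same bound. For a large constant $C_1$, it follows that
\[
\Prob\big(A,\ \|\Xi-\tau p\|\le2C_1\sqrt\tau\big)\ge1/2.
\]
Cover this cube with $O((T/v)^{D/2})$ cubes of radius $\sqrt v$ centered in it. One of the centers, $y^*$, satisfies
\begin{equation}\label{eq:box}
\Prob(A')\ge c_1(v/T)^{D/2},\qquad\text{where }A'=A\cap\{\|\Xi-y^*\|\le\sqrt v\}.
\end{equation}

\emph{Step 3: a policy that these logs cannot serve.} For an integer $w\ge2$, let $I=\{y\in\mathbb Z^D:\|y-y^*\|\le w\sqrt v\}$. Let $\pi'$ follow $\pi^\circ$, except that it pulls arm $2$ in each of the last $\ell$ periods if $\Upsilon\in I$. This is a valid policy, because $\Upsilon$ depends only on the first $T-\ell$ periods.

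Suppose that $\pi'\in\cN(\pi^\circ,\gamma)$. On $A$, its replay has fewer than $\ell$ pulls of arm $2$, so $\Upsilon\notin I$. By \eqref{eq:local}, $\Mult_\tau(y;P_1)\le CT^{-D/2}$ for all $y$. Apply \eqref{eq:pin}, and group the points $y$ into the shells $i\sqrt v<\|y-y^*\|\le(i+1)\sqrt v$:
\begin{align*}
\Prob(A')&\le C'T^{-D/2}\sum_{y\notin I}e^{-2(\|y-y^*\|-\sqrt v)^2/v}\\
&\le C''(v/T)^{D/2}\sum_{i\ge w}(i+1)^De^{-2(i-1)^2}.
\end{align*}
Fix a constant $w$ so large that this contradicts \eqref{eq:box}. Then $\pi'\notin\cN(\pi^\circ,\gamma)$.

\emph{Step 4: conclusion.} In every instance $P'$, we have $\E_{P'}[N_a^{\pi'}]\le\E_{P'}[N_a^{\pi^\circ}]+\ell\,\Prob_{P'}(\Upsilon\in I)$. By Step 3, some $P'$ therefore has $\ell\,\Prob_{P'}(\Upsilon\in I)>\gamma$.

Every $y\in I$ satisfies $\|y-\tau p\|\le w\sqrt v+2C_1\sqrt\tau=O(\sqrt T)$. Choose $c_0$ so small, and thus $T$ so large, that all $D+1$ counts of such a $y$ are at least $p_0\tau/2$. A multinomial likelihood is maximized at the empirical distribution, so \eqref{eq:local} gives
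\[
\Mult_\tau(y;P_1')\le\Mult_\tau(y;y/\tau)\le CT^{-D/2}.
\]
Since $|I|=O(v^{D/2})$, it follows from \eqref{eq:Ybound} that $\gamma\le C\ell(v/T)^{D/2}$. The bounds on $\ell$ and $v$ now give (ii).

\paragraph{Part (iii).} Let $\ell=\lfloor T/4\rfloor$ and $\tau=T-2\ell\ge T/2$. Suppose that some log $w$ of positive probability has at most $2T$ pulls, fewer than $\ell$ suboptimal pulls, and pairwise distinct rewards on arm $1$. Let $V$ be the set of these rewards, so that $\tau\le|V|\le2T$.

Let $\pi'$ follow $\pi^\circ$ with one exception. If by period $T-\ell$ it has seen $\tau$ rewards of arm $1$, and the first $\tau$ are distinct elements of $V$, then it pulls arm $2$ in the last $\ell$ periods. By Maclaurin's inequality, the probability that $\tau$ i.i.d.\ draws are distinct elements of $V$ is largest under the uniform distribution on $V$. In every instance, the exception therefore has probability at most
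\[
\prod_{i=0}^{\tau-1}\Big(1-\frac i{2T}\Big)\le e^{-\tau(\tau-1)/(4T)}\le\frac1T
\]
for large $T$. Hence $\pi'\in\cN(\pi^\circ,\gamma)$. By Lemma~\ref{lem:conserve}(i), any replay of $\pi'$ from $w$ triggers the exception and yet has fewer than $\ell$ pulls of arm $2$. This is impossible, so no such $w$ exists.

The first $2T$ entries of stack $1$ are distinct with probability at least $7/8$. On that event, the log has more than $2T$ pulls or at least $\ell$ suboptimal pulls. Thus $\nenv-T+\nsub\ge7\ell/8\ge T/5$ for large $T$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Here $G(\Delta_a/6)=O(r)$ and $G(1)\ge rf(1)$. Theorem~\ref{thm:cost} gives regret $O(\Phi)$ and overhead at most $4\varepsilon T+O(\Phi)$, where
\[
\Phi=r\varepsilon^{-D/2}+r\log(T/r).
\]
Note that $r(T/B^*)^{D/2}=B^*$ and $r\log(T/r)=O(B^*)$. The three upper bounds follow by taking $\varepsilon=B^*/T$, $\varepsilon=1$ and $\varepsilon=B/(8T)$, respectively. In the last case the overhead is at most $B/2+O(B^*)$, which is at most $B$ when $C$ is large.

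For the lower bounds, take $\pi^\circ\in\Pi(g/2)$ and $\gamma=rf(1)/2$. Theorem~\ref{thm:lower}(i) gives $\nsub=\Omega(r\log(T/r))$, which proves (ii). Lemma~\ref{lem:conserve}(i) gives $\E[\Nlog_{a^*}]\ge\E[N_{a^*}^{\pi^\circ}]\ge T-O(r)$, and hence $\nsub\le\nenv-T+O(r)$. Theorem~\ref{thm:lower}(ii) then yields
\[
\nenv-T+O(r)\ \ge\ \nsub\ \ge\ c'r\Big(\frac T{\nenv-T+r}\Big)^{D/2}.
\]
Since $r=o(B^*)$, comparing the two ends proves (i). The second inequality, together with (ii), proves (iii). \qed

\section{Proof of Theorem~\ref{thm:rl}}

Let $K$ be the number of state-action pairs, and let each pair have at most $D+1$ possible outcomes. Give each pair a stack of i.i.d.\ outcomes, read in the order of its visits. An episode visits a pair at most once.

Let $\xi_a(x,s')=x+V^*(s')-Q^*(a)$, with $V^*=0$ after the last layer. This function has mean zero under $P_a$ and absolute value at most $H$. Telescoping within each episode gives
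\begin{equation}\label{eq:telescope}
Y^\pi=TV^*(s_1)-\PReg(\pi)+\sum_{\text{steps}}\xi_a(\text{outcome}).
\end{equation}
In particular, the expected regret of $\pi$ is $\E[\PReg(\pi)]$.

\paragraph{The design.} Let $\delta=\max\{1/\log T,\,(r/T)^{1/(KD+4)}\}$. Then $\delta\to0$, and for all large $T$,
\begin{equation}\label{eq:largeT}
\delta\le\frac14,\qquad\Big(\frac2\delta\Big)^{KD}\Big(Ke^{-2\delta^2T}+\frac r{\delta^2T}\Big)\le\frac\delta8.
\end{equation}
For the finitely many other $T$, use a single level with $T$ outcomes of every pair, collected by uniformly random actions.

The pilot plays uniformly random actions until every pair has $\lceil\sqrt T\rceil$ outcomes. Let $\hat P$ be the empirical MDP of the first $\lceil\sqrt T\rceil$ outcomes of each pair. Let $\hat\pi$ be a deterministic policy that is optimal in every state of $\hat P$, and let $\hat w_a$ be its probability of visiting $a$ in $\hat P$. With fresh stacks, use the two-level schedule
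\[
n_{a,0}=\lceil(\hat w_a+4\delta)T\rceil,\qquad n_{a,1}=2T,\qquad q_1=1-q_0=\delta.
\]
A level-$0$ pool $z$ is regular if two conditions hold in $P^z$: every pair not prescribed by $\hat\pi$ has gap at least $\delta$, and $\hat\pi$ visits each pair $a$ with probability at most $\hat w_a+\delta$. A run fits level $0$ if $N_a^\pi\le(\hat w_a+3\delta)T$ for all $a$. Every run fits level $1$.

To collect the pools, play $\hat\pi$ for $T$ episodes, and then play uniformly random actions until $Z_L$ is complete. Surplus outcomes are ignored. In a reachable MDP this stops almost surely.

\paragraph{Part (i).} Condition (F1) holds if a run is aborted at the first request that would break its limit. For (F2), fix a regular $z$ and $\pi\in\Pi_r$, and consider the MDP $P^z$.

The expected number of steps at which $\pi$ departs from $\hat\pi$ is at most $r/\delta$. This number therefore exceeds $\delta T$ with probability at most $r/(\delta^2T)$. Next, count the episodes that visit $a$ with no departure from $\hat\pi$ up to and including that visit. Given the past, each episode is counted with probability at most $\hat w_a+\delta$. By the Azuma--Hoeffding inequality, the count exceeds $(\hat w_a+2\delta)T$ with probability at most $e^{-2\delta^2T}$. Since $N_a^\pi$ is at most this count plus the number of departures,
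\[
\Prob_{P^z}(F_0^c)\le Ke^{-2\delta^2T}+\frac r{\delta^2T}.
\]
An aborted history leaves a fraction of at least $\delta/2$ of each pool unread. Lemma~\ref{lem:urn} and \eqref{eq:largeT} give $u_0(z)\le\delta/8$ for one algorithm, and hence $u_0(z)\le q_1/4$ for a pair. Theorem~\ref{thm:replay} applies for every outcome of the pilot, which proves (i).

\paragraph{Part (ii).} Let $\pi^*$ be the optimal policy and $w_a$ its visiting probabilities. A uniformly random episode visits any given pair with probability at least some $\rho>0$. Each missing outcome thus costs at most $1/\rho$ episodes in expectation. In particular, the pilot costs $O(\sqrt T)$ episodes.

Gaps, and the visiting probabilities of a fixed policy, are Lipschitz functions of the MDP. The error of $\hat P$ is of order $T^{-1/4}=o(\delta)$ in probability. With probability $1-o(1)$, we therefore have $\hat\pi=\pi^*$ and $\max_a|\hat w_a-w_a|\le\delta/2$. Condition on such a pilot.

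Every pool has at least $\delta T$ outcomes of each pair, so the error of $P^{Z_0}$ is of order $(\delta T)^{-1/2}=o(\delta)$ in probability. The true gaps of the suboptimal pairs are fixed and positive, so $Z_0$ is regular with probability $1-o(1)$. Hence $\Prob(L=1)=o(1)$. The $T$ episodes of $\pi^*$ visit $a$ a $\mathrm{Binomial}(T,w_a)$ number of times. They leave at most $5\delta T+1+\sqrt T=o(T)$ level-$0$ outcomes of $a$ missing, in expectation. A pilot that is not of this kind, or a move to level $1$, costs at most $2KT/\rho$ further episodes in expectation and has probability $o(1)$. The expected number of episodes is therefore $T+o(T)$.

Unbiasedness follows from (i). For the variance, \eqref{eq:telescope} gives
\[
\thetaUR=\PReg(\pi_0)-\PReg(\pi_1)+M_0-M_1,
\]
where $M_i$ is the sum of the $\xi_a$ over the outcomes in $Z_L$ that the replay of $\pi_i$ leaves unused. Theorem~\ref{thm:replay} holds for every law of the stacks. Given the pilot, Lemma~\ref{lem:conserve}(ii) therefore applies with $W=(L,Z_L)$, and it gives
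\[
\E[M_i^2]\le H^2\,\E\Big[\sum_an_{a,L}-HT\Big].
\]
Each episode supplies $H$ outcomes, so the right side is $o(T)$, and it does not depend on the algorithm. The triangle inequality completes the proof. \qed

\end{document}
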